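# Beyond the Implicit Midpoint: Which Integrators Are Learning-Rate Free in Normal-Form Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discretizations of follow-the-regularized-leader dynamics in normal-form zero-sum games. In unconstrained bilinear games, the implicit midpoint rule has bounded orbits and $O(1/T)$ time-average convergence at every learning rate. We prove that on the simplex it loses both properties at every learning rate, however small, as does every Runge–Kutta method of order at least two with nonnegative weights and nodes in $[0,1]$. For gradient descent and for multiplicative weights, and for each $k$, there is a fixed game with an orbit whose duality gap is $\Theta(T^{-1/(k+1)})$. We then classify the rules that average strategies along a step. Such a rule is learning-rate free exactly when its nodes stochastically dominate the uniform distribution. Among the averaging rules that extend implicit midpoint gradient descent, exactly one survives. Finally, for gradient descent in symmetric games, any failure of the $O(1/T)$ rate can be amplified to arbitrarily slow polynomial convergence.

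## 1 Introduction

Zero-sum games are the basic model of competition between learning agents, and follow-the-regularized-leader (FTRL) is the basic model of how such agents learn. In continuous time, FTRL is a Hamiltonian system [5]. It conserves an energy, stays at a fixed distance from every fully mixed Nash equilibrium [10], and its time average converges at rate $O(1/(\eta T))$ for every learning rate $\eta$.

Whether these properties survive in discrete time depends on the integrator. Explicit Euler adds energy, and fixed-step gradient descent can have regret $\Theta(\sqrt T)$ in $2\times2$ games [4]. Implicit Euler removes energy and keeps the continuous-time rate [12, 17]. Symplectic integrators are designed to avoid both kinds of drift. This motivates work on alternating methods [3, 8, 17], and Katona, Wang and Wibisono [8] suggest bringing further symplectic integrators into game theory.

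Xue and Bailey [18] do so with the implicit midpoint rule. In unconstrained bilinear games, their implicit midpoint gradient descent (IMGD) conserves energy exactly and converges in time average for every $\eta>0$. They regard this setting as a testbed for normal-form games and leave the extension open, as does their later work [19]. We ask which integrators remain learning-rate free when strategies are probability vectors.

The closest lower bounds concern fictitious play. Daskalakis and Pan [6] obtained arbitrarily slow polynomial rates with adversarial tie-breaking. Without ties, Wang [16] obtained $T^{-1/3}$, and Abernethy, Lazarsfeld and Wibisono [1] obtained $T^{-1/k}$ for every $k\ge2$. We borrow from [16, 1] the idea of repeatedly running and resetting an inner game whose state is polynomial in a counter. Those constructions use the overshoot of an explicit best response. The error of a second-order integrator is instead tiny, changes sign with the timing of the steps, and has mean zero.

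### 1.1 Our Contributions

We prove three results.

1. **An order barrier (Theorem 2).** IMGD and every other Runge–Kutta rule of order at least two converge at arbitrarily slow polynomial rates, at every fixed learning rate.
2. **A classification (Theorem 3).** An averaging rule is learning-rate free if and only if its nodes stochastically dominate the uniform distribution. The only such rule that reduces to IMGD without constraints is the *mean-value rule*.
3. **An all-or-nothing law (Theorem 4).** For gradient descent in symmetric games, every rule has a critical learning rate. Below it, all orbits converge at rate $O(1/T)$. Above it, no polynomial rate holds across all games.

The mean-value rule is the average vector field method of numerical analysis, and its energy conservation is known [9, 13]. Our contribution concerning it is its uniqueness. Table 1 summarizes the comparison.

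| Method | Unconstrained bilinear games | Normal-form games |
|---|---|---|
| Continuous-time FTRL | Conserves energy | Conserves energy; $O(1/(\eta T))$ |
| Implicit Euler | Stable for all $\eta$ | $O(1/(\eta T))$ for all $\eta$ |
| One node in $(1/2,1)$ | Stable for all $\eta$ | **Arbitrarily slow for large $\eta$** |
| Implicit midpoint, trapezoid | IMGD | **Arbitrarily slow for all $\eta$** |
| Gauss methods | Conserve energy | **Arbitrarily slow for all $\eta$** |
| Mean-value rule | IMGD | Conserves energy; **the only averaging extension of IMGD with rate $O(1/T)$** |

*Table 1: Discretizations of FTRL. Our contributions are in bold.*

### 1.2 Outline of Paper

Section 2 defines the dynamics and the rules. Section 3 analyzes the mean-value rule and states the main theorems. Section 4 computes the energy gained when one action overtakes another and reduces the main theorems to an amplification theorem. Section 5 proves that theorem, using a lemma proved in the appendix. Section 6 discusses cost and scope.

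## 2 Preliminaries

### 2.1 Two-Player Zero-Sum Games

The players choose probability vectors $x_1,x_2$, and player 2 pays $x_1^\top Ax_2$ to player 1. We write
$$x=\begin{pmatrix}x_1\\x_2\end{pmatrix},\qquad G=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad \operatorname{Gap}(x)=\max_{x'}\langle x',Gx\rangle ,$$
where $x'$ ranges over strategy profiles. The gap vanishes exactly at Nash equilibria. Norms are Euclidean or spectral.

### 2.2 FTRL Dynamics with Hamiltonian Structure

Let $h(x)=h_1(x_1)+h_2(x_2)$ be continuous and strictly convex. The *energy* of a score vector $y$ is $H(y)=\max_x\{\langle x,y\rangle-h(x)\}$, and the maximizer is $Q(y)=\nabla H(y)$. Continuous-time FTRL is $\dot y=\eta GQ(y)$. Distance to a profile $x$ is measured by the Fenchel coupling
$$\Phi(x,y)=H(y)+h(x)-\langle x,y\rangle .$$

Our lower bounds concern two regularizers. For the *Euclidean* regularizer $\frac12\|x\|^2$, $Q$ is the projection and FTRL is gradient descent. For the *entropic* regularizer, $Q$ is the softmax map, FTRL is multiplicative weights, and $\Phi$ is the Kullback–Leibler divergence. In both cases $Q$ is 1-Lipschitz.

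### 2.3 Runge–Kutta and Averaging Rules

We consider updates with stages $Y_\sigma$:
$$Y_\sigma=y^t+\eta G\!\int\! Q(Y_{\sigma'})\,\alpha_\sigma(d\sigma'),\qquad x^t=\int\! Q(Y_\sigma)\,\beta(d\sigma),\qquad y^{t+1}=y^t+\eta Gx^t. \tag{1}$$
Here $\beta$ is a probability measure. Each $\alpha_\sigma$ is a signed measure of total variation at most $\kappa$, and its total mass, the *node* of the stage, lies in $[0,1]$. Let $C$ be the node of a stage drawn from $\beta$, and let $\mu$ be the law of $C$. A *rule* is an update of one of two kinds.

**Runge–Kutta rules** have finitely many stages. They include the Gauss and Radau IIA methods and the classical fourth-order method. Order at least two implies $\mathbb EC=1/2$.

**Averaging rules** have $\beta=\mu$ and $\alpha_\sigma=\sigma\mu$ for a probability measure $\mu$ on $[0,1]$. Thus
$$x^t=\int Q\big((1-\sigma)y^t+\sigma y^{t+1}\big)\,\mu(d\sigma).$$
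Implicit Euler is $\mu=\delta_1$, implicit midpoint is $\delta_{1/2}$, and the trapezoidal rule is $(\delta_0+\delta_1)/2$. Without constraints the Euclidean $Q$ is the identity, so every $\mu$ with mean $1/2$ gives IMGD.

An *orbit* is a sequence satisfying (1). Its average play $\bar x^T=\frac1T\sum_{t<T}x^t$ satisfies
$$\eta T\operatorname{Gap}(\bar x^T)=\max_x\langle x,y^T-y^0\rangle . \tag{2}$$

**Proposition 1.** *System (1) has a solution given either $y^t$ or $y^{t+1}$. Given $y^t$, the solution is unique and continuous in $y^t$ for every averaging rule. The same holds for a Runge–Kutta rule if $Q$ is 1-Lipschitz and $\kappa\eta\|A\|<1$.*

*Proof.* Existence follows from Brouwer's theorem, applied to $x^t$ or to the finitely many stage strategies. For two solutions $x,x'$ of an averaging step, put $\Delta=\eta G(x-x')$. Then $Y_\sigma-Y'_\sigma=\sigma\Delta$ and
$$0=\langle x-x',\Delta\rangle=\int\langle Q(Y_\sigma)-Q(Y'_\sigma),\Delta\rangle\,\mu(d\sigma).$$
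By strict convexity of $h$, the integrand is positive unless $Q(Y_\sigma)=Q(Y'_\sigma)$. Hence $x=x'$. In the Runge–Kutta case the stage equation is a contraction. Uniqueness and compactness give continuity. ∎

## 3 Learning-Rate-Free Rules

### 3.1 The Mean-Value Rule

The *mean-value rule* is the averaging rule with uniform $\mu$. It is the equality case of the condition
$$\Pr(C\le\sigma)\le\sigma\quad\text{for all }\sigma\in[0,1]. \tag{Dominance}$$

**Theorem 1.** *Suppose an averaging rule satisfies (Dominance). Then for every game, regularizer and $\eta>0$, the energy is nonincreasing and*
$$\operatorname{Gap}(\bar x^T)\le\frac{\max_x\Phi(x,y^0)}{\eta T}.$$
*The mean-value rule conserves $H(y^t)$, and it conserves $\Phi(x^\star,y^t)$ for every fully mixed equilibrium $x^\star$.*

*Proof.* Let $\Delta=y^{t+1}-y^t$. The function $g(\sigma)=\langle Q(y^t+\sigma\Delta),\Delta\rangle$ is nondecreasing because $H$ is convex. Therefore
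$$H(y^{t+1})-H(y^t)=\int_0^1g\,d\sigma\le\int g\,d\mu=\langle x^t,\eta Gx^t\rangle=0,$$
with equality for uniform $\mu$. Now $\langle x,y^T\rangle\le H(y^0)+h(x)$, and (2) gives the bound. If $x^\star$ is a fully mixed equilibrium, then $\langle x^\star,Gx\rangle=0$ for all profiles $x$, so $\langle x^\star,y^t\rangle$ is constant. ∎

### 3.2 The Remaining Rules

Our counterexamples are *symmetric* games, $A=-A^\top$, in which both players have the same scores. From now on we keep one score vector and replace $\eta G$ in (1) by $B=\eta A$. With $\hat y=\max_iy_i$, equation (2) becomes
$$\eta T\operatorname{Gap}(\bar x^T)=2\hat y^T+O(1). \tag{3}$$

**Definition 1.** A rule is *arbitrarily slow at $\eta$* if, for every $k\ge1$, there are a symmetric game with $\|A\|<1$ and a fully mixed equilibrium $x^\star$, and an orbit with learning rate $\eta$, such that
$$\operatorname{Gap}(\bar x^T)=\Theta\big(T^{-1/(k+1)}\big),\qquad \Phi(x^\star,y^T)=\Theta\big(T^{k/(k+1)}\big).$$
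The game and the orbit do not depend on $T$.

**Theorem 2.** *Use the Euclidean or entropic regularizer. If $\mathbb EC\le1/2$ and $\mu$ is not uniform, the rule is arbitrarily slow at every $\eta>0$, in games with $O(k^2)$ actions. This applies to every Runge–Kutta rule of order at least two.*

**Theorem 3.** *Use the Euclidean or entropic regularizer. An averaging rule has gap $O(1/T)$ for all games, initial scores and learning rates if and only if it satisfies (Dominance). Otherwise it is arbitrarily slow at all sufficiently large $\eta$. Every averaging rule with mean $1/2$, except the mean-value rule, is arbitrarily slow at every $\eta>0$.*

**Theorem 4.** *Use the Euclidean regularizer and any rule. Suppose $T\operatorname{Gap}(\bar x^T)$ is unbounded along one orbit with learning rate $\eta$ in one symmetric game with $\|A\|<1$. Then the rule is arbitrarily slow at $\eta$.*

By rescaling $A$, the hypothesis of Theorem 4 passes to every larger $\eta$. This gives the critical learning rate, a number in $[0,\infty]$.

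For a large learning rate, the case $k=1$ can be checked by hand. Take Rock–Paper–Scissors with payoffs $0,\pm1$, the Euclidean implicit midpoint rule, $\eta=6$ and $y^0=(0,2,-2)$. The orbit plays Paper once, Scissors twice, Rock three times, and so on. The top score rises by $2$ in each phase, so the gap is $\Theta(T^{-1/2})$.

## 4 Collisions Between Actions

We say that action $i$ *trails by* $\hat y-y_i$. The Euclidean projection ignores coordinates that trail by at least $1$. Hence, for the Euclidean regularizer, an action trailing by at least $\Lambda=1+2\kappa\max|B_{ij}|$ has weight zero in every stage and does not affect the step.

### 4.1 Two Actions

Suppose only actions $i,j$ are present and $B_{ji}=a>0$. Then $Q_j(y)=\Pr(Z\le y_j-y_i)$, where $Z$ is uniform on $[-1,1]$ in the Euclidean case and logistic in the entropic case.

Since $(Bx)_j-(Bx)_i=a(x_i+x_j)$, we have $y_j^t-y_i^t=a(t-\phi)$ for some real $\phi$. At a stage with node $C$, the difference is $a(t+C-\phi)$. Taking $Z$ and $C$ independent gives
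$$x_j^t=\Pr(N\le t),\qquad \sum_{t<T}x_j^t=\mathbb E(T-N)_+,\qquad N=\lceil\phi+Z/a-C\rceil . \tag{4}$$
Asymptotically, the players therefore act as if they changed from $i$ to $j$ at the real time $\mathbb EN$. This is later than the crossing time $\phi$ by the signed *delay*
$$d_a(\phi)=\mathbb E\lceil\phi+Z/a-C\rceil-\phi ,$$
and the top score rises by $a\,d_a(\phi)$. Let $\Gamma(a)=a\max_\phi d_a(\phi)$.

**Lemma 1.** *The delay is 1-periodic in $\phi$ with mean $1/2-\mathbb EC$, and it is smooth in $\phi$ in the entropic case. The function $\Gamma$ is continuous and $|\Gamma(a)|\le a$. If $\mu$ is not uniform, $d_a$ is nonconstant for some arbitrarily small $a$. If (Dominance) fails, $\Gamma(a)>0$ for large $a$.*

*Proof.* Let $s(u)=\lceil u\rceil-u$. Then $d_a(\phi)=\mathbb E\,s(\phi+Z/a-C)-\mathbb EC$. This gives periodicity, the mean, and $|d_a|\le1$. The density of $Z$ gives joint continuity in $(a,\phi)$, and smoothness in the logistic case.

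For $l\ne0$, the $l$th Fourier coefficient of $d_a$ is
$$\hat s(l)\;\mathbb Ee^{2\pi ilZ/a}\;\mathbb Ee^{-2\pi ilC}.$$
The first factor is nonzero. If $\mu$ is not uniform, the third is nonzero for some $l$. For that $l$, the second vanishes only on a discrete subset of $a\in(0,\infty)$.

If (Dominance) fails, some $\phi\in(0,1)$ that is not an atom of $\mu$ has $\Pr(C<\phi)>\phi$. As $a\to\infty$, $d_a(\phi)\to\Pr(C<\phi)-\phi>0$. ∎

Fix a maximizer $\phi_a\in[0,1)$ of $d_a$, and put $\psi(a)=\phi_a+d_a(\phi_a)$.

### 4.2 Pumps

**Definition 2.** A *collision* consists of a skew-symmetric $n\times n$ matrix $B$, a strategy $x(t)$ for $t\in\mathbb R$, and scores with $\dot y=Bx(t)$. We require $B_{i1}>0$ for $i>1$ and $B_{ni}>0$ for $i<n$. Only action $1$ is played before a bounded interval, the *core*, and only action $n$ is played after it. Finally, one of the following must hold.

- The collision is a *switch of speed $a$*. That is, $n=2$, $B_{21}=a$, and play changes from $1$ to $2$ at time $\psi(a)$, when $y_2-y_1=\Gamma(a)$.
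- The regularizer is Euclidean, and $y(t)$ linearly interpolates an orbit with $x(t)=x^{\lfloor t\rfloor}$.

The *gain* is the final score of action $n$ minus the initial score of action $1$.

A *pump* is a family of collisions with the same $n$ whose gains cover an open interval of positive numbers. Its matrices, cores and scores $y(0)$ must be uniformly bounded, and $B_{n1}$ must be bounded away from zero. Its *norm* is $\sup\|B\|$.

**Theorem 5.** *Suppose there is a pump on $n$ actions with norm less than $\eta$. For an entropic Runge–Kutta rule, suppose also that the norm is less than $1/\kappa$. Then the rule is arbitrarily slow at $\eta$, in games with $O(k^2+kn)$ actions.*

The extra norm condition is used only for uniqueness of the step, so it is not needed for averaging rules. We prove Theorem 5 in Section 5.

*Proof of Theorems 2 and 3.* Suppose $\Gamma(a_0)>0$. By Lemma 1 and the intermediate value theorem, switches with speeds in $[\Gamma(a_0)/2,a_0]$ realize every gain in $(\Gamma(a_0)/2,\Gamma(a_0))$. They form a pump of norm at most $a_0$.

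Under the hypotheses of Theorem 2, $d_a$ is nonconstant with nonnegative mean for some arbitrarily small $a$. So $a_0$ can be arbitrarily small, and Theorem 5 gives Theorem 2. If (Dominance) fails, some $a_0$ works, and Theorem 5 applies to all $\eta>a_0$. Together with Theorems 1 and 2, this proves Theorem 3. ∎

### 4.3 Every Unbounded Orbit Gives a Pump

The next lemma adapts the argument of Robinson [14] and Shapiro [15].

**Lemma 2.** *For the Euclidean regularizer and a fixed $n\times n$ matrix $B$, $|\hat y^{t+T}-\hat y^t|=O(T^{1-1/n})$, uniformly over orbits and $t$.*

*Proof.* We prove the bound $O(T^{1-1/q})$ for windows in which $q$ actions are played. For $q=1$, the played action has constant score and trails by at most $\Lambda$.

For $q>1$, cut the window into blocks of length $u=\lceil T^{1-1/q}\rceil$. Call a block full if all $q$ actions are played in it. At the end of a full block, all of them trail by $O(u)$. Let $\nu$ be the cumulative play between the ends of the first and last full blocks. Over this interval, each played action's score change $(B\nu)_i$ equals the change in $\hat y$ up to $O(u)$. Since $\nu^\top B\nu=0$, that change is $O(u)$.

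The first full block also contributes $O(u)$. By induction, every remaining block contributes $O(u^{1-1/(q-1)})$. The total is $O(u+Tu^{-1/(q-1)})=O(T^{1-1/q})$. ∎

*Proof of Theorem 4.* By (3), the given orbit has $\sup_T\hat y^T=\infty$. By Theorem 1, $\mu$ is not uniform. We add three actions, with payoffs small enough to keep $\|B\|<\eta$.

First add an action that loses $\delta>0$ against every other action. By Lemma 2, a sufficiently low initial score makes it trail by at least $\Lambda$ for all $t\ge0$. Extend the orbit backward by Proposition 1. Between times $0$ and $-T$, the new action's score rises by $\delta$ times the total weight of the other actions. By Lemma 2 this rise is $o(T)$, so that weight is $o(T)$. Every other score at time $-T$ is therefore $-\delta T+o(T)$. Hence only the new action is played in the distant past, where $\hat y$ is a constant $\hat y^{-\infty}$.

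Next add an action that wins $\delta$ against every other action. Lemma 2 gives a constant $c_0$ with
$$\hat y^t\ge\hat y^T-\delta(T-t)-c_0\qquad\text{for all }t\le T.$$
Choose $T$ with $\hat y^T-c_0-\Lambda>\hat y^{-\infty}$, and give the new action score $\hat y^T-c_0-\Lambda$ at time $T$. It does not affect the orbit before $T$. Continue from $T$ in the enlarged game. The new score never decreases and is sublinear, so, as before, only this action is played eventually. We have a collision with gain $g>0$.

Finally, choose a small $a<g$ with $d_a$ nonconstant, and add an action that wins $a$ against every other action. Let it reach the top score at time $T_1+\phi$, where $T_1$ is a large integer and $\phi\in[0,1]$. By (4), the resulting collisions have gains $g+a\,d_a(\phi)>0$. They form a pump, and Theorem 5 applies. ∎

## 5 Amplifying a Pump

We build ideal paths with fast energy growth and show that true orbits follow them. Section 5.1 defines the paths, Section 5.2 proves Theorem 5 from their existence, and Sections 5.3 and 5.4 construct them.

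### 5.1 Spirals

Let $(V,\omega)$ be a real symplectic vector space. Give each action a vector $v_i\in V$ and an offset $b_i$. At state $\xi\in V$, define
$$y_i=b_i+\omega(v_i,\xi),\qquad B_{ij}=\omega(v_i,v_j).$$
Playing $x$ moves the state with velocity $\sum_ix_iv_i$. Any skew-symmetric $B$ arises in this way: take $v_i=p_i+\frac12\sum_jB_{ji}q_j$ for a symplectic basis $p_i,q_i$ of $\mathbb R^{2n}$.

A *path* consists of phases of pure play joined by copies of finitely many collisions. In a copy, the participating actions have the collision's payoffs, strategy and scores, up to an integer time shift and a common additive constant in the scores.

Define the symplectic transvection $J_e\xi=\xi+\omega(e,\xi)e$. Direct expansion gives
$$J_{e+f}J_{e-f}=J_{\sqrt2e}J_{\sqrt2f}\qquad\text{if }\omega(e,f)=0. \tag{5}$$
The *matrix* of a switch of speed $a$ from $i$ to $j$ is $J_{(v_j-v_i)/\sqrt a}$. It maps $v_i$ to $v_j$.

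Let $P_k$ be the real polynomials of degree at most $k$, and write
$$(f\wedge g)(m_1,m_2)=f(m_1)g(m_2)-f(m_2)g(m_1).$$
Fix a rational $\gamma$ in the pump's interval of gains. Set $E_0=0$, $E_k(0)=0$, and
$$E_k(m+1)-E_k(m)=E_{k-1}(2m)-E_{k-1}(m)+\gamma. \tag{6}$$
For $k\ge1$, $E_k$ is a rational polynomial of degree $k$ with positive leading coefficient.

**Definition 3.** A *spiral of order $k$ and modulus $D$* is a path with a distinguished action $0$, a polynomial $t(m)$ of degree $k+1$ with positive leading coefficient, and a $V$-valued polynomial $w(m)$ of degree at most $k$. Call $[t(m),t(m+1)]$ *lap $m$*. For some $c>0$ and all large integers $m$, the following hold.

- **(S1)** At time $t(m)$, action $0$ is played, the state is $w(m)$, and $\omega(v_0,w(m))=E_k(m)$. Lap $m$ has $O(m^{k-1})$ collisions, and its states have norm $O(m^k)$.
- **(S2)** The cores in lap $m$ are at least $cm$ away from each other and from the ends of the lap. During a core, every nonparticipant trails by at least $cm$. At time $t(m)$, so does every action other than $0$.
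- **(S3)** $t(m)-t(0)\in D\mathbb Z[m]$ and $\omega(w(m_1),w(m_2))\in D\mathbb Z[m_1,m_2]+1\wedge P_k$.
- **(S4)** If the pump consists of switches, every product of consecutive switch matrices within lap $m$ has norm $m^{O(1)}$. Moreover, in one fixed basis of $V$, all full-lap products and all maps $J_{\lambda v_0}$, $\lambda\in\mathbb R$, are upper triangular with unit diagonal.

**Proposition 2.** *For all integers $k\ge0$ and $D\ge1$, and every $b$ larger than the norm of the pump, there is a spiral of order $k$ and modulus $D$ with $\|B\|<b$ and $O(1+k^2+kn)$ actions.*

### 5.2 From Spirals to Orbits

*Proof of Theorem 5.* Take a spiral of order $k\ge1$ whose matrix satisfies the norm bounds in the theorem. The score of the played action changes only at collisions, so it is $E_k(m)+O(m^{k-1})$ in lap $m$.

Add an action with vector $-\delta\sum_iv_i$. For small $\delta>0$, it trails by $\Omega(m^k)$ and the norm bounds persist. A positive combination of all the vectors now vanishes. Hence $Bx^\star=0$ for a fully mixed $x^\star$, which is an equilibrium, and $\langle x^\star,y^t\rangle$ is constant along orbits.

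It suffices to find an orbit within bounded distance of the path. Such an orbit has $\hat y^T=\Theta(T^{k/(k+1)})$, and $H(y)-2\hat y$ is bounded, so (3) gives Definition 1.

Cut time at integers $n_l$ midway between cores, so that $[n_l,n_{l+1}]$ contains only collision $l$. Let $m$ be its lap. Throughout this window every nonparticipant trails by $\Omega(m)$. Indeed, score differences are affine between cores. Participants of the preceding collision fall behind at a positive rate, and participants of the next collision catch up at a positive rate. The claim follows from (S2).

*Euclidean case.* For large $l$, nonparticipants have no effect. Each collision is either an orbit or a switch, and by (4) a switch agrees with an orbit outside a bounded interval. These orbits concatenate.

*Entropic case.* Let switch $l$ go from $i$ to $j$ at time $t_l$, with speed $a$ and matrix $M_l$. Start an orbit at time $n_l$, displaced from the path by $z\in V$ with $\|z\|\le1$. The displacement moves the crossing time by $-\omega(v_j-v_i,z)/a$. The undisplaced crossing time maximizes the smooth function $d_a$, so
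$$\mathbb EN=t_l-\omega(v_j-v_i,z)/a+O(\|z\|^2).$$
By (4), the motion that uses only actions $i,j$ stays within $O(1)$ of the path. It ends the window with displacement $z+(t_l-\mathbb EN)(v_j-v_i)$, up to an error $e^{-\Omega(m)}$.

While the true orbit is within distance $1$ of this motion, each stage puts mass $e^{-\Omega(m)}$ outside $\{i,j\}$. Then $y_j-y_i$ increases by $a$ per step, up to an error $e^{-\Omega(m)}$. The window has polynomial length, so the stage differences, weights and states of the two motions agree up to $e^{-\Omega(m)}$. By induction on the steps, this holds throughout the window. The displacement at time $n_{l+1}$ is therefore
$$M_lz+R_l(z),\qquad \|R_l(z)\|=O\big(\|z\|^2+e^{-cl^{1/k}}\big)$$
for some $c>0$, where we used $l=O(m^k)$. The map $R_l$ is continuous by Proposition 1.

In fixed dimension, a product of $m$ unit upper triangular matrices with entries $m^{O(1)}$ has entries $m^{O(1)}$. A symplectic matrix and its inverse have comparable norms. Thus (S4) gives $p$ such that $\|(M_j\cdots M_l)^{-1}\|\le j^p$ for all large $j\ge l$.

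On sequences with $\|z_l\|\le l^{-p-2}$ for $l\ge l_0$, consider the map
$$z_l\longmapsto-\sum_{j\ge l}(M_j\cdots M_l)^{-1}R_j(z_j).$$
The right side is $O(l^{-p-3})$, and the series converges uniformly. For large $l_0$, this is a continuous self-map of a convex set that is compact in the product topology. The Schauder–Tychonoff theorem gives a fixed point. It satisfies $z_{l+1}=M_lz_l+R_l(z_l)$, so it defines the required orbit. ∎

### 5.3 Resetting the State

A lap of order $k$ will run the pump once, run laps $m,\dots,2m-1$ of a spiral of order $k-1$, and then reset both. This explains (6). The reset must take integer amounts of time, so that every collision keeps its timing. The next lemma, proved in the appendix, makes this possible. We write $[\chi]$ for the coefficient of $m^k$ in a polynomial $\chi$.

**Lemma 3.** *Let $X$ and $\tilde X$ be symplectic spaces of dimensions $d$ and $3d$, and let $L$ be a symplectic map of $X$. Let $\chi_0(m)\in X$ be a polynomial of degree $k$ with linearly independent coefficients, and let $q\in X$ satisfy $\omega(q,\chi_0(m))=m^k$. There is $r_0=O(d)$, depending only on $d$, such that for each $\delta\in(0,1)$ there are $e_1,\dots,e_{r_0}\in X\oplus\tilde X$ with the following properties, where $\chi_j=J_{e_j}\chi_{j-1}$.*

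1. *$J_{e_{r_0}}\cdots J_{e_1}=L\oplus I$.*
2. *Each polynomial $\pi_j=\omega(e_j,\chi_{j-1})$ has coefficients in $\mathbb Z+\delta\mathbb Z$, and $[\pi_j]>0$.*
3. *The $X$-component of each $[\chi_j]$ is within $O(\delta)$ of $\operatorname{span}(q,Lq)+\{0,[\chi_0],L[\chi_0]\}$.*

*The vectors $e_j$ and the constant in part 3 are bounded uniformly in $\delta$ and over compact sets of data $(\chi_0,q,L)$.*

### 5.4 Constructing the Spirals

*Proof of Proposition 2.* For $k=0$, take $V=0$, one action, and $t(m)=Dm$. Now let $k\ge1$. Primes denote the data of a spiral of order $k-1$ with norm less than $b$, whose modulus $D'$ is chosen in Step 3. Write $E=E_k$, $E'=E_{k-1}$ and $P=P_k$.

**Step 1: the space.** Make $P\oplus P^*$ symplectic by setting $\omega(g,\varphi)=\varphi(g)$, with both summands isotropic. Let $\mathrm{ev}_m\in P^*$ be evaluation at $m$. While the $P^*$-component of the state is $\mathrm{ev}_m$, adding $g\in P$ to an action's vector adds $g(m)$ to its score.

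Choose a symplectic subspace $V_0\subset V'$ of dimension $2k+2$ containing $v_0'$ and the coefficients of $w'$, enlarging $V'$ by unused directions if necessary. Let $U$ have dimension $2n$, and let $\Pi$ be a plane. Form the orthogonal sums
$$X=V_0\oplus U\oplus(P\oplus P^*),\qquad V=V'\oplus U\oplus(P\oplus P^*)\oplus\tilde X\oplus\Pi .$$
We call everything outside $\Pi$ *transverse*. Put $r=r_0+2$, with $r_0$ from Lemma 3. This number depends only on $k$ and $n$.

Choose a strictly convex polygon around the origin in $\Pi$, with vertices $\hat u_j$ indexed modulo $r$, such that
$$\omega(\hat u_j,\hat u_{j-1})=1,\qquad \hat u_{j-1}+\hat u_{j+1}=\lambda_j\hat u_j,\qquad \lambda_j\in\mathbb Q,\quad\lambda_j<2 .$$
To obtain one, start from a regular polygon. Keep $\hat u_0,\hat u_1$, and generate $\hat u_2,\dots,\hat u_{r-2}$ using rational $\lambda_j$ close to $2\cos(2\pi/r)$. The two remaining conditions on $\omega$ determine $\hat u_{r-1}$. All vertices are then rational combinations of $\hat u_0,\hat u_1$.

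Let $K$ be a large even integer, chosen last. Set $\varepsilon=2/K^2$, $u_j=2\hat u_j/K$ and $\psi=\psi(\varepsilon)$. Thus $\omega(u_j,u_{j-1})=2\varepsilon$. Choose $\theta\in[0,1)$ with $t'(0)+\theta\equiv\psi\pmod1$.

For large $K$, the pump contains a collision with gain $\gamma-2r\Gamma(\varepsilon)$. Realize it in $U$, with vectors $f_1,\dots,f_n$ and state $\xi_p(t)$. Translate the origin and adjust the offsets so that $\omega(f_1,\xi_p)=0$ before the core and $\omega(f_n,\xi_p)=0$ after it. The vectors and the translation are bounded independently of $K$.

**Step 2: the lap.** Introduce $r$ *edge actions* with vectors $\tilde u_j=u_j$, except that $\tilde u_1=u_1+2\varepsilon s$. The polynomial $s\in P$ is chosen in Step 3. Edge $0$ is the distinguished action.

Between edges $j-1$ and $j$, the path spends time $\tau_j(m)$ in *corner $j$*. The actions of this corner have vectors $(\tilde u_{j-1}+\tilde u_j)/2+z$, with $z$ as in the table below. There $\bar E(m)=(E'(m)+E'(2m))/2$, and polynomials in the $z$ column are elements of $P$.

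| Corner | $z$ | $\tau_j(m)$ | Play |
|---|---|---|---|
| $1$ | $f_i+\varepsilon\tau_1/2$ | $2m^k$ | the collision, from time $\psi-m^k$ to $\psi+m^k$ |
| $2$ | $v_i'+\varepsilon\tau_2/2-\bar E$ | $t'(2m)-t'(m)$ | the inner spiral, from $t'(m)+\theta$ to $t'(2m)+\theta$ |
| $j\ge3$ | $e_{j-2}/K$ | $K\pi_{j-2}(m)$ | one action |

The vectors $e_j$ and polynomials $\pi_j$ will come from Lemma 3.

To describe the motion in $\Pi$, define levels
$$\ell_{-1}=\ell_0=E(m),\qquad \ell_1=E(m)-2\varepsilon s(m),\qquad \ell_2=\dots=\ell_r=E(m+1).$$
Let $\zeta_j\in\Pi$ satisfy $\omega(u_{j-1},\zeta_j)=\ell_{j-1}$ and $\omega(u_j,\zeta_j)=\ell_j$. Then $\zeta_r(m)=\zeta_0(m+1)$ and
$$\zeta_{j+1}-\zeta_j=\rho_ju_j,\qquad \rho_j=\frac{\ell_{j-1}+\ell_{j+1}-\lambda_j\ell_j}{2\varepsilon}.$$
Corner $j$ runs from $\zeta_j-\tau_ju_{j-1}/2$ to $\zeta_j+\tau_ju_j/2$, and the edges join consecutive corners. Lap $m$ begins on edge $0$ at $\zeta_0+\rho u_0$, where $\rho=(2-\lambda_0)E(m)/(4\varepsilon)$. This point is $E(m)$ times a fixed vector.

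**Step 3: closing the lap.** The transverse state at the start of lap $m$ will be
$$\chi(m)=w'(m)+\theta v_0'+\xi_p(\psi-m^k)+\mathrm{ev}_m+p(m),$$
where $p(m)\in P$ is polynomial in $m$ of degree at most $k$. The last two terms contribute $p(m_1)(m_2)-p(m_2)(m_1)$ to
$$F(m_1,m_2)=\omega(\chi(m_1),\chi(m_2)).$$
By choosing $p$, we can therefore prescribe $F$ to be any antisymmetric polynomial of degree at most $k$ in each variable.

Let $\chi_0(m)$ be the transverse state after corner 2. We compute its pairing. The $U$-components contribute zero both before and after the collision, by Step 1. Adding $\tau(m)g$ to the state, with $g\in P$, adds $\tau\wedge g$ to the pairing. Corners 1 and 2 and edge 1 together add
$$\rho_1(m)\,2\varepsilon s+\tau_1(m)\,\varepsilon\tau_1/2+\tau_2(m)\,(\varepsilon\tau_2/2-\bar E)$$
to the $P$-component. Also $2\varepsilon\rho_1=\tilde E+2\varepsilon\lambda_1s$, where $\tilde E(m)=E(m+1)+(1-\lambda_1)E(m)$. Hence
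$$\omega(\chi_0(m_1),\chi_0(m_2))=F+W+\tilde E\wedge s,$$
where, with $F'(m_1,m_2)=\omega(w'(m_1),w'(m_2))$,
$$W=F'(2m_1,2m_2)-F'(m_1,m_2)+\theta\,1\wedge\big(E'(2\,\cdot)-E'\big)-\tau_2\wedge\bar E .$$
For a symplectic map to send $\chi_0(m)$ to $\chi(m+1)$, we need
$$F(m_1+1,m_2+1)-F(m_1,m_2)-\tilde E\wedge s=W. \tag{7}$$

This equation is always solvable. Since $\lambda_1<2$, $\tilde E$ has degree exactly $k$, so its integer shifts span $P$. Moreover, $\tilde E(\cdot+i)\wedge g$ and $\tilde E\wedge g(\cdot-i)$ differ by a telescoping sum of terms $F(m_1+1,m_2+1)-F(m_1,m_2)$. So the left side of (7) is a surjective linear function of $(F,s)$. It has a rational right inverse that does not depend on $D'$.

By (S3), $W$ is the sum of a term $1\wedge g$ with $g\in P_{k-1}$ and a polynomial whose coefficients lie in $D'$ times a fixed rational lattice. Solve for the first term with $s=0$ and $F=1\wedge\hat g$, where $\hat g(m+1)-\hat g(m)=g(m)$. Solve for the second with the rational right inverse. A suitable even $D'$ then gives
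$$F\in D\mathbb Z[m_1,m_2]+1\wedge P_k,\qquad s,\ \lambda_1s\in D(k+1)!\,\mathbb Z[m].$$
The polynomial $s$ does not depend on $K$, and the coefficients of $F$, $\chi$ and $\chi_0$ are bounded in $K$.

We now define the reset map $L$ on $X$. The coefficients of $\chi_0$ are independent and pair perfectly with $P$, because the $P^*$-component of $\chi_0(m)$ is $\mathrm{ev}_m$. Together with $P$, they span a symplectic subspace. On this subspace put
$$L\chi_0(m)=\chi(m+1),\qquad Lg=g(\cdot-1)\quad(g\in P).$$
This preserves $\omega$ by (7). The symplectic complements of this subspace and of its image both project isomorphically onto $V_0\oplus U$ along $P$. Between them, let $L$ act as $I\oplus M_p^{-1}$. Here $M_p$ is the matrix of the chosen collision if it is a switch, and the identity otherwise.

Apply Lemma 3 with $\delta=2/K$ and $q=m^k\in P$. Its data lie in a compact set, so the $e_j$ are bounded independently of $K$. Corner $j+2$ moves the transverse state by $\pi_je_j$, from $\chi_{j-1}(m)$ to $\chi_j(m)$. The lap therefore ends at $\chi(m+1)$.

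**Step 4: timing and scores.** Take $K$ divisible enough that $\rho$ and all $\rho_j$ lie in $D(k+1)!\,\mathbb Z[m]$. Each $\tau_j(m)/2$ is an integer. Setting $t(0)=\psi$, every corner starts and ends at a time congruent to $\psi$ modulo 1. The lap has length $\sum_{j<r}\rho_j(m)+\rho(m+1)-\rho(m)$. Summing over laps shows that $t(m)$ has degree $k+1$ and satisfies (S3). The pairing of the starting states is $F$, so all of (S3) holds.

Each of the $2r$ transitions into or out of a corner has speed $\varepsilon$. Ignore offsets for the moment. Edges $0$ and $1$ have score $E(m)$ while played, and the later edges have score $E(m+1)$. During corner $j$, the vector $(\tilde u_{j-1}+\tilde u_j)/2$ scores the mean of its two edges' values minus $\varepsilon\tau_j/2$. Adding the score of $z$, the played action has score

- $E(m)$ at both ends of corner 1;
- $E(m)+\gamma/2$ at the start of corner 2 and $E(m+1)-\gamma/2$ at its end, by (6);
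- $E(m+1)$ in every later corner, since $\varepsilon K/2=1/K$.

Thus the $2r$ jumps in score do not depend on $m$. Going around the lap, add a constant offset to each edge and each corner so that the first $2r-1$ jumps equal $\Gamma(\varepsilon)$. Over the lap, the played score rises by $E(m+1)-E(m)$. The inner spiral supplies $E'(2m)-E'(m)$, and the pump supplies $\gamma-2r\Gamma(\varepsilon)$. By (6), the last jump is also $\Gamma(\varepsilon)$. All $2r$ transitions are therefore switches.

The bounds in (S1) follow from those of the inner spiral. We have added $O(k+n)$ actions. Up to an error $O(1/K)$, the new payoff matrix is the direct sum of $B'$, the pump collision's payoff matrix and zero. Hence $\|B\|<b$ for large $K$.

**Step 5: separation.** In this step, implied constants are independent of $K$ unless marked. We claim that the transverse part of every score, including its offset, is at most
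$$O(m^k/K)+O_K(m^{k-1}). \tag{8}$$
The transverse state has norm $O(m^k)$. This proves (8) for the vectors $2\varepsilon s$ and $e_j/K$.

Let $z$ belong to corner 1 or 2. Before the reset, inner scores are $O(m^{k-1})$, pump scores are bounded above, and the $P$-part of $z$ scores $O(\varepsilon m^k+m^{k-1})$. During the reset, the state is a convex combination of two consecutive $\chi_j(m)$. The vector $z$ is orthogonal to $P\oplus\tilde X$, which contains $q$ and $Lq$. Its pairings with $[\chi_0]$ and $L[\chi_0]=[\chi]$ are at most $O(\varepsilon)$, because $\omega(f_i,f_n)\le0$ and $\omega(f_i,-f_1)\le0$. Part 3 of Lemma 3 now gives (8).

Next divide the planar scores by $E(m)$. Since $\varepsilon\tau_j=O(m^k/K)$, during corner $j$ they are within $O(1/K+1/m)$ of the values of the linear functional that equals $1$ on $u_{j-1}$ and $u_j$. By strict convexity, this functional is below $1$ at every other vertex and every other midpoint, by a margin independent of $K$.

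The played action has score $E(m)+O_K(m^{k-1})$. So for large $K$, and then large $m$, every action outside corner $j$ and its two edges trails by $\Omega(m^k)$. The same argument applies at the start of the lap. There the functional is the mean of those for corners $0$ and $1$, and it equals $1$ only at $u_0$.

Now fix $K$. Edges last $\Theta(K^2m^k)$ and corners last $\Theta_K(m^k)$, so the cores are separated as required. Within corner 2, the inner actions satisfy (S2) by induction. At the two ends of corner 1, the unplayed pump actions trail by $\Omega(m^k)$, by the sign conditions in Definition 2.

It remains to treat the two adjacent edges. During corner $j$, edge $j-1$ falls and edge $j$ rises at rate $\varepsilon$. Over a time $u\ge cm$, the played score changes by only $O_K(u/m)$. So each of these edges trails by $\Omega_K(m)$ at every collision of the corner other than its own switch. This proves (S2).

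**Step 6: stability.** Suppose the pump consists of switches. For corner $j$, let $\Delta_j=(\tilde u_j-\tilde u_{j-1})/2$, let $z_j$ be the $z$-vector of its first action, and let $N_j$ be the product of its internal switch matrices. Then $\omega(\Delta_j,z_j)=0$ and $N_j\Delta_j=\Delta_j$, and the last action has $z$-vector $N_jz_j$. By (5), the product over the corner, including entry and exit, is
$$J_{(\Delta_j-N_jz_j)/\sqrt\varepsilon}\;N_j\;J_{(\Delta_j+z_j)/\sqrt\varepsilon}=N_j\,J_{K\Delta_j}J_{Kz_j}.$$
For $j\ge3$, $\Delta_j$ is planar and $Kz_j=e_{j-2}$. These corners therefore contribute $L$, extended by the identity, times planar transvections.

Consider the subspaces $P\subset P^\perp\subset V$. Every factor other than $L$ is a product of transvections along vectors in $P^\perp$, so it acts trivially on $P$ and on $V/P^\perp$. On these two spaces $L$ acts by a fixed shift, which is unipotent. On
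$$P^\perp/P=V'\oplus U\oplus\tilde X\oplus\Pi,$$
the lap product is block diagonal, with the following blocks.

- On $V'$ it is $N_2J_{Kv_0'}$. This is unit upper triangular in the inner basis, since $N_2$ is a product of full inner laps.
- On $U$ it is $M_p^{-1}M_pJ_{Kf_1}=J_{Kf_1}$.
- On $\tilde X$ it is the identity.
- On $\Pi$, the factor $J_{K\Delta_j}$ maps $u_{j-1}$ to $u_j$. The product fixes $u_0$ and has determinant one, as does each $J_{\lambda u_0}$.

One basis therefore makes all lap products and all $J_{\lambda u_0}$ unit upper triangular. A product within a lap consists of boundedly many fixed matrices and one run of inner switches, so it has norm $m^{O(1)}$. This proves (S4). ∎

## 6 Discussion

### 6.1 Computational Costs

The mean-value rule requires an integral and an implicit solve. Theorem 2 shows that replacing the integral by a Gauss quadrature, of any order, destroys the worst-case guarantee. The right-endpoint quadrature, with equal weights on $1/q,2/q,\dots,1$, satisfies (Dominance). It gives up exact conservation but keeps the convergence bound of Theorem 1.

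For our two regularizers, fixed-point iteration solves an averaging step at a linear rate when $\eta\|A\|<1$. For large $\eta$, a single step already has gap $O(1/\eta)$, so computing it amounts to approximately solving the game.

### 6.2 Scope of the Lower Bounds

The counterexamples are worst-case. The game depends on the rule, $\eta$ and $k$, and the initial scores are specially chosen. We make no claim about typical initial conditions. The results are consistent with the near-conservation of energy by symplectic methods over exponentially long times [7]. For the entropic regularizer and $\mathbb EC=1/2$, the Fourier coefficients in Lemma 1 make $\Gamma(a)$ exponentially small in $1/a$.

For the Euclidean regularizer, Lemma 2 shows that every fixed symmetric game retains some polynomial rate, so the slowdown cannot be made subpolynomial. Whether Theorem 4 holds for the entropic regularizer remains open. Alternating methods, and methods that project the state itself after each step such as the one in [11], lie outside the class (1).

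## 7 Conclusion

In unconstrained bilinear games, an averaging rule depends only on the mean of its nodes. In normal-form games the whole distribution matters, and stochastic dominance is the exact condition for learning-rate-free convergence. Neither symplecticity nor higher order protects a Runge–Kutta rule, because a suitable game can amplify an arbitrarily small energy gain. Among averaging rules, the mean-value rule is the only extension of IMGD that retains its conservation law and its convergence rate.

## Appendix: Proof of Lemma 3

**Bounded factorizations.** Every symplectic map of $\tilde X$ is a product of at most $2\dim\tilde X$ maps $J_e^{\pm1}$ [2, Chapter III]. If $\omega(e,f)=\sqrt3$, then $J_eJ_f$ has trace $-1$ on the plane of $e,f$, so $(J_eJ_f)^3=I$. Inverses can therefore be removed, and $O(d)$ factors $J_e$ suffice.

By Baire's theorem, the products whose vectors lie in some fixed ball cover an open set. Finitely many translates of this set cover any compact set of symplectic maps. Hence a fixed number $r_1=O(d)$ of factors suffices, with vectors bounded on compact sets. Zero vectors may be used as padding.

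**Moving a basis.** Write $\tilde X=\bar X\oplus Y$, where $\bar X$ is a copy of $X$ and $\dim Y=2d$. Let $(a_l)$ and $(\bar a_l)$ be bases of $X$ and $\bar X$ with the same pairings $F_{li}$. Choose vectors $z_l$ with $\omega(z_l,z_i)=F_{li}$ and
$$\omega(z_l,a_l)=1=-\omega(z_l,\bar a_l),\qquad \omega(z_l,a_i)=\omega(z_l,\bar a_i)=\begin{cases}F_{li},&i>l,\\0,&i<l.\end{cases}$$
The displayed conditions determine the components in $X$ and $\bar X$. The components in $Y$ can supply any skew-symmetric matrix of pairings, as in Section 5.1.

Apply $J_{z_l-a_l}$ for $l=1,\dots,d$, and then $J_{\bar a_l-z_l}$ for $l=d,\dots,1$. At each step, the transvection vector pairs to $1$ with the $l$th vector of the current tuple and to $0$ with all the others. So these $2d$ maps replace one vector at a time, first $a_l$ by $z_l$ and then $z_l$ by $\bar a_l$. The same procedure moves a basis of $\bar X$ to a basis of $X$.

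**The reset.** Choose a basis $a_1,\dots,a_{d-1}$ of $q^\perp\subset X$ whose first $k$ vectors are the coefficients of $1,m,\dots,m^{k-1}$ in $\chi_0$. Put $a_d=[\chi_0]-\delta\sum_{l<d}a_l$. In this basis, the coordinates of $\chi_0(m)$ are
$$\delta m^k+m^{l-1}\quad(l\le k),\qquad \delta m^k\quad(k<l<d),\qquad m^k\quad(l=d).$$

Let $L_1=J_{Lq}^{-2r_1}L$. Move $(a_l)$ to its copy in $\bar X$, and then move the copy to $(L_1a_l)$. At each step, $\pi_j$ is one of the displayed coordinates, so part 2 holds.

Each $[\chi_j]$ is within $O(\delta)$ of the $d$th vector of the current tuple. The $X$-component of that vector is successively $a_d$, $q$, $0$, $-Lq$ and $L_1a_d$. This gives part 3.

The product so far equals $L_1$ on $X$, so it preserves $\tilde X$. Factor the inverse of its restriction to $\tilde X$ into $r_1$ maps $J_{\sqrt2g}$ with $g\in\tilde X$. For each of them, append the pair
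$$J_{Lq+g}J_{Lq-g}=J_{Lq}^2J_{\sqrt2g},$$
using (5). The total product is $L\oplus I$, which proves part 1. Each appended map has $\pi_j=m^k$ and changes the $X$-component of the state only along $Lq$, so parts 2 and 3 persist.

The bases and the vectors $z_l$ can be chosen locally continuously in the data, including at $\delta=0$. Together with the bounded factorizations, this gives the uniform bounds. ∎
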